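\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{restate}{\indent Theorem}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nf}{N_{\mathrm{fix}}}
\newcommand{\Ef}{E_{\mathrm{fix}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Photon and Mode Thresholds of Multi-photon Quantum Neural Networks in Several Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In one variable, the known error bounds for multi-photon quantum neural networks (MPQNNs) decay polynomially with the photon number: up to about $m$ photons in $m$ modes if the observable is fixed, and indefinitely if it is trainable and $m\ge3$. We show how far these guarantees extend to $D\ge2$ variables. We consider $n$ photons injected into one port of an $L$-layer network with $m\ge D+1$ modes, one phase shifter per variable in each layer, and exact, freely rescaled expectation values. For the best fixed observable, the degree below which all trigonometric polynomials can be approximated arbitrarily well is $\min\{(mL)^{1/D},\,nL^{\min\{1,2n/D\}}\}$, up to factors depending only on $D$. We also determine the worst-case uniform error on the $C^K$ unit ball up to a logarithmic factor. In particular, when $m\le L$, one photon already attains the optimal order of the degree. For a trainable observable, there is a sharp threshold in the mode number. With $D+1$ modes, the worst-case error is at least of order $(L\log 2L)^{-K/D}$, however many photons are used. With $D+2$ modes, a single layer gives error $O(n^{-K})$.
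\end{abstract}

\maketitle

\section{Introduction}

Quantum neural networks (QNNs) that upload their data repeatedly produce trigonometric polynomials, whose spectrum widens with the number of uploads \cite{PS2020,Schuld2021}. In linear optics, the spectrum can also be widened by injecting more photons \cite{Gan2022}. This makes the photon number an attractive resource, since raising it leaves the interferometer unchanged.

Xiao, Shi, Wang, Lao and Wu \cite{Xiao2026} quantified this resource for multi-photon QNNs (MPQNNs) with $n$ photons, $m$ modes, $L$ layers and one input variable. They showed that a suitable fixed observable reaches every trigonometric polynomial of degree $\min\{n,m-2\}L$. An improvement to $\min\{n,m-1\}L$ is reported in \cite{Senge2026}. For a trainable observable and $m\ge3$, their error bound on $C^K$ targets decays as $n^{-K}$ without a threshold. They proposed to place several variables on different modes, and left the analysis of that model open.

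For qubit circuits, multivariate approximation rates are given in \cite{Yu2024,Neufeld2025,Tang2026}, and universality with very few qubits is proved in \cite{PS2024,Shaya2026}. It is also known that a circuit may have too few parameters to control its multivariate spectrum \cite{Yu2022,Casas2023}. These results do not determine the trade-off between photons, modes and layers. Moreover, a trainable observable has more parameters whenever photons are added, so counting parameters cannot give a limitation that is uniform in $n$.

In this paper we prove lower bounds for $D\ge2$ variables, together with matching constructions. In Sec.~\ref{sec:model} we specify the model, and in Sec.~\ref{sec:space} we identify three restrictions on its hypothesis space. In Sec.~\ref{sec:fixed} we show that, for the best fixed observable, they determine the reachable degree up to factors depending on $D$, for all $n$, $L$ and $m\ge D+1$. When $m\le L$, the gain by a factor of order $m$ found in one variable disappears. In Sec.~\ref{sec:trainable} we show that, at fixed depth, photons and a trainable observable drive the worst-case error to zero if and only if $m\ge D+2$. The lower bound for $m=D+1$ is topological and holds for arbitrary post-processing of the output intensities. The proofs are in the appendices.

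\section{Model of Multivariate MPQNNs}
\label{sec:model}

Throughout, $D\ge2$, $m\ge D+1$ and $n,L,K\ge1$ are integers. The input is $x\in\T^D=(\R/2\pi\mathbb{Z})^D$, and we write $z_k=e^{ix_k}$ and $z^\omega=e^{i\omega\cdot x}$. Following the proposal of \cite{Xiao2026}, the encoding block is
\begin{equation}
U_{PS}(x)=\mathrm{diag}(z_1,\dots,z_D,1,\dots,1).
\end{equation}
At least one unshifted mode is needed, since otherwise a common shift of all variables is a global phase. The trainable blocks $U_0,\dots,U_L$ are arbitrary $m\times m$ unitaries. All photons enter the first mode, so only the column
\begin{equation}
u(x)=U_LU_{PS}(x)\cdots U_1U_{PS}(x)U_0e_1
\end{equation}
matters. We call $y_j=|u_j|^2$ the intensities. An observable that gives weight $o_{\bm t}\in\R$ to the photon-number pattern $\bm t$ has expectation
\begin{equation}\label{eq:output}
h(x)=\sum_{t_1+\dots+t_m=n}o_{\bm t}\frac{n!}{t_1!\cdots t_m!}\prod_{j=1}^m y_j(x)^{t_j}.
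\end{equation}
Because $\sum_jy_j=1$, the observables realize exactly the functions $g(\bm y)$ with $g$ a real polynomial of degree at most $n$. As in \cite{Xiao2026}, the hypothesis spaces for a fixed and for a trainable observable are
\begin{equation}
\mathcal H_g=\{\alpha g(\bm y):\alpha\in\R\},\qquad
\mathcal H=\bigcup_{\deg g\le n}\mathcal H_g,
\end{equation}
where $\bm y$ ranges over all circuits. Expectations are exact, and the size of $\alpha$ and of the weights is unrestricted.

We use two measures of expressivity. Let $\mathcal T_N$ be the space of real trigonometric polynomials whose frequencies satisfy $|\omega_k|<N$ for all $k$. The \emph{bandwidth} $N(\mathcal F)$ of a class $\mathcal F$ is the largest $N$ such that $\mathcal T_N$ lies in the uniform closure of $\mathcal F$. Passing to the closure changes no approximation error. The \emph{worst-case error} is
\begin{equation}
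E(\mathcal F)=\sup_{f\in\mathcal W_K}\inf_{h\in\mathcal F}\Vert f-h\Vert_\infty,
\end{equation}
where $\mathcal W_K$ consists of the $f\in C^K(\T^D)$ whose partial derivatives of orders $0,\dots,K$ are bounded by $1$. Jackson's inequality \cite{Lorentz1966} gives
\begin{equation}\label{eq:jackson}
E(\mathcal F)\le C\,N(\mathcal F)^{-K}.
\end{equation}
Here and below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $D$, and also on $K$ in bounds on $E$.

\section{Hypothesis Space of Multivariate MPQNNs}
\label{sec:space}

In one variable, every nonnegative normalized vector of trigonometric polynomials of degree $L$ is a vector of intensities \cite{Xiao2026}. In several variables, a deep circuit has too few parameters for such a description, and we work with parametrizations instead. A \emph{polynomial family} with $P$ parameters and degree $b$ is a set $\{h_\theta:\theta\in\R^P\}$ such that, for each $x$, the value $h_\theta(x)$ is a real polynomial in $\theta$ of degree at most $b$.

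\begin{theorem}\label{thm:space}
Let $d=DL+1$ and $b=2n(2L+1)+1$. Each $\mathcal H_g$ lies in a polynomial family of degree $b$ with $2md+1$ parameters. The space $\mathcal H$ lies in $\mathcal T_{nL+1}$, and also in a polynomial family of degree $b$ with $3d^{2n}$ parameters.
\end{theorem}

The proof is given in Appendix~\ref{apx:1}. The first restriction says that a layer contributes only $O(m)$ effective parameters, although its unitary has $m^2$. The second is the usual bound on the spectrum. The third does not involve $m$. It arises because the vectors $u(x)$ span at most $d$ dimensions, however many modes there are. For $n=1$ it resembles the quadratic rank bound for photonic extreme learning machines \cite{PELM2025}.

\section{Expressivity with Fixed Observable}
\label{sec:fixed}

Let $\Nf=\max_gN(\mathcal H_g)$ and $\Ef=\inf_gE(\mathcal H_g)$, where $\deg g\le n$. Thus the observable may depend on $n$, $m$ and $L$, but not on the target. Our first main result is that the strongest of the three restrictions can always be attained up to a constant.

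\begin{theorem}\label{thm:fixed}
Let $D\ge2$, $m\ge D+1$, and
\begin{equation}\label{eq:beta}
\beta=\min\bigl\{(mL)^{1/D},\ nL^{\min\{1,2n/D\}}\bigr\}.
\end{equation}
For all $n,L\ge1$, we have $c\beta\le\Nf\le C\beta$ and
\begin{equation}
c\,\beta^{-K}\bigl(\log(nmL)\bigr)^{-K/D}\le\Ef\le C\beta^{-K}.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{apx:2}. Setting $D=1$ in Eq.~(\ref{eq:beta}) returns the order $\min\{n,m\}L$ found in \cite{Xiao2026}. For $D\ge2$, the bandwidth reaches its final order $(mL)^{1/D}$ much sooner.
\begin{itemize}
\item If $m\le L$, one photon suffices. No number of photons raises the bandwidth by more than a constant factor.
\item If $L<m\le L^{D-1}$, then $\lceil D/2\rceil$ photons suffice. Before saturation, the number $\Nf^D$ of controlled Fourier coefficients has order $L^{2n}$.
\item If $m>L^{D-1}$, saturation occurs at a photon number of order $(m/L^{D-1})^{1/D}$.
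\end{itemize}
Beyond saturation, the theorem leaves room for at most a logarithmic gain in the error.

The constructions perturb a circuit whose output vanishes, an idea used for one variable in \cite{Xiao2026}. The difficulty is to make a constant fraction of the parameters address different frequencies. For one photon, we divide the modes into two groups of size $r$, whose phase differences form a coarse grid of $r^2$ frequencies. Translating this grid by one step costs $r$ layers and exposes $r^2$ new coefficients. The grid is cheap to prepare because the two groups can be laid out along different coordinate axes, which requires $D\ge2$. When $m>L$, further photons multiply intensities together and move blocks of coefficients to new frequencies.

\section{Expressivity with Trainable Observable}
\label{sec:trainable}

With $m=D+1$ modes, a trainable observable has $\binom{n+D}{D}$ weights. This is of the same order as $\dim\mathcal T_n$, so parameter counting allows an error of order $n^{-K}$. Our second main result shows that this rate needs exactly one more mode.

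\begin{theorem}\label{thm:trainable}
Let $D\ge2$ and $n,L\ge1$.

(a) If $m=D+1$, then $cL^{1/D}\le N(\mathcal H)\le CL^{1/D}$ and
\begin{equation}
c\,(L\log 2L)^{-K/D}\le E(\mathcal H)\le CL^{-K/D}.
\end{equation}
The same bounds hold if $g$ may be any bounded function of the intensities.

(b) If $m\ge D+2$, then
\begin{equation}
\tfrac12(nL+1)^{-K}\le E(\mathcal H)\le Cn^{-K}.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{apx:3}. The error bound $CL^{-K/D}$ in (a) is achieved by one photon and a fixed observable. Hence, with $D+1$ modes, unlimited photons and a fully trainable readout together improve on this rate by at most a power of $\log 2L$.

Topological obstructions have been used to bound the number of outcomes in tomography \cite{HMW2013} and the latent dimension of networks acting on sets \cite{Wagstaff2022,Syed2026}. Here, the fact that $\T^D$ does not embed in $\R^D$ is not enough. The circuit is trained for each target, so it can choose which inputs to confuse, and indeed the error tends to zero as $L\to\infty$. We show that every circuit confuses at least $cM^D$ pairs of inputs at scale $1/M$, while all circuits together produce only $(2LM)^{CL}$ arrangements of confused pairs at that scale. A random target then defeats every arrangement at once. This counting strategy goes back to Warren \cite{Warren1968}, and Maiorov \cite{Maiorov1999} used it for ridge functions with arbitrary profiles. Part (b) follows from an explicit one-layer interferometer whose $D+2$ intensities determine all $D$ phases.

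\section{Conclusion}

We have determined, up to factors depending on $D$, the bandwidth of MPQNNs with the best fixed observable in $D\ge2$ variables. For networks with at least as many layers as modes, the polynomial multi-photon gain with a fixed observable is special to one variable. With a trainable observable and fixed depth, photons drive the error to zero exactly when there are at least $D+2$ modes.

Several questions are not settled here. The error bounds in Theorems~\ref{thm:fixed} and \ref{thm:trainable}(a) differ by logarithmic factors. Theorem~\ref{thm:trainable}(b) is sharp in $n$ at fixed $L$, but does not give the joint dependence on $n$, $m$ and $L$. Finally, we have not optimized the dependence on $D$, nor the sampling cost that comes with large rescaling coefficients and weights.

\appendix

\section{Proof of Theorem 1}
\label{apx:1}

We first remove the redundant parameters of the trainable blocks.

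\begin{lemma}\label{lem:normal}
For every circuit there are $d=DL+1$ vectors $w_0,w_{l,k}\in\mathbb C^m$ such that
\begin{equation}\label{eq:normal}
\begin{gathered}
u(x)=\Pi_L(x)\cdots\Pi_1(x)w_0,\\
\Pi_l(x)=I+\sum_{k=1}^D(z_k-1)w_{l,k}w_{l,k}^\dagger.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Put $V_l=U_L\cdots U_l$, $w_0=V_0e_1$ and $w_{l,k}=V_le_k$. Then $\Pi_l=V_lU_{PS}V_l^\dagger$, and the product telescopes because $V_l^\dagger V_{l-1}=U_{l-1}$.
\end{proof}

\begin{restate}
Each $\mathcal H_g$ lies in a polynomial family with $2md+1$ parameters. The space $\mathcal H$ lies in $\mathcal T_{nL+1}$ and in a polynomial family with $3d^{2n}$ parameters. Both families have degree $2n(2L+1)+1$.
\end{restate}

\begin{proof}
Let the vectors in Eq.~(\ref{eq:normal}) be arbitrary. Then $u(x)$ has degree $2L+1$ in their $2md$ real coordinates. Adding the parameter $\alpha$ gives the first family.

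Each $u_j$ is a polynomial of degree at most $L$ in each $z_k$. Hence $y_j\in\mathcal T_{L+1}$ and $\mathcal H\subseteq\mathcal T_{nL+1}$.

For the last claim, map the span of the $d$ vectors isometrically into $\mathbb C^d$. The vector $u(x)$ lies in this span. Its image $\tilde u(x)$ is given by Eq.~(\ref{eq:normal}) with $d$ vectors of $\mathbb C^d$, and $u=W\tilde u$ for a constant matrix $W$. Equation~(\ref{eq:output}) is a Hermitian form in $u^{\otimes n}$, hence in $\tilde u^{\otimes n}$. Such a form has $d^{2n}$ real parameters, and the vectors have $2d^2\le2d^{2n}$.
\end{proof}

\section{Proof of Theorem 2}
\label{apx:2}

We begin with the limitations, which follow by a standard argument from the next result.

\begin{proposition}[\cite{Warren1968}, Theorem 2, for one polynomial]\label{prop:warren}
If a nonzero real polynomial on $\R^P$ has degree at most $b$, where $b\ge1$, then the complement of its zero set has at most $6(2b)^P$ connected components.
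\end{proposition}

Our test functions are built from the Fej\'er kernel
\begin{equation}
\phi(x)=\prod_{k=1}^D\frac{\sin^2(Mx_k/2)}{M^2\sin^2(x_k/2)}\in\mathcal T_M.
\end{equation}
Let $\Gamma_M\subset\T^D$ be the grid of $M^D$ points whose coordinates are multiples of $2\pi/M$. The translates $\phi(x-p)$, $p\in\Gamma_M$, are nonnegative and sum to $1$. Therefore
\begin{equation}\label{eq:test}
f_\sigma(x)=\sum_{p\in\Gamma_M}\sigma_p\,\phi(x-p)
\end{equation}
satisfies $f_\sigma(p)=\sigma_p$ and $\Vert f_\sigma\Vert_\infty\le\Vert\sigma\Vert_\infty$. Bernstein's inequality \cite{Lorentz1966} states that $\Vert\partial_kf\Vert_\infty\le M\Vert f\Vert_\infty$ for $f\in\mathcal T_M$. It gives $M^{-K}f_\sigma\in\mathcal W_K$ whenever $\Vert\sigma\Vert_\infty\le1$.

\begin{lemma}\label{lem:count}
If $\mathcal F$ lies in a polynomial family with $P$ parameters and degree $b\ge1$, then $N(\mathcal F)^D\le P$ and $E(\mathcal F)\ge c\,(P\log(2Pb))^{-K/D}$.
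\end{lemma}

\begin{proof}
If $\mathcal T_M$ lies in the closure of $\mathcal F$, the polynomial map $\theta\mapsto(h_\theta(p))_{p\in\Gamma_M}$ has dense image. Its coordinates are then algebraically independent, so $M^D\le P$.

If $E(\mathcal F)<M^{-K}$, approximating $M^{-K}f_\sigma$ for all $\sigma\in\{\pm1\}^{\Gamma_M}$ realizes every sign pattern on $\Gamma_M$. Proposition~\ref{prop:warren}, applied to $\prod_ph_\theta(p)$, gives $2^{M^D}\le6(2M^Db)^P$. This implies $M^D\le CP\log(2Pb)$. Take the least $M$ that violates this inequality.
\end{proof}

We turn to the constructions. Note that $\Nf\ge1$, by taking $g=1$. Surplus layers can be placed at the start, with the light in an unshifted mode. Surplus photons are also harmless, since $g$ may have degree less than $n$.

Suppose that $D-1$ modes are kept empty, which leaves $m'=m-D+1\ge\max\{2,m/D\}$ working modes. One layer can then multiply any chosen working mode by any chosen $z_k$ and leave the others unchanged. Indeed, route that mode through the $k$-th phase shifter and the empty modes through the other shifters.

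\begin{lemma}\label{lem:prepare}
Let $v_1,\dots,v_s\in\{0,\dots,R-1\}^D$, possibly with repetitions, lie on $\ell$ axis-parallel lines. If $s\le m'$, then $DR\ell$ layers suffice to prepare the amplitudes $s^{-1/2}(z^{v_1},\dots,z^{v_s})$.
\end{lemma}

\begin{proof}
Assign each point to one line. Give each line in use a carrier mode, with intensity proportional to its number of points. At most $(D-1)R$ layers bring the exponent of a carrier to the point of its line whose running coordinate is zero. At most $R$ more move it along the line. At each assigned point except the last, a beam splitter transfers amplitude $s^{-1/2}$ to an empty working mode. At the last point, the carrier itself stops. No more than $s$ modes are ever occupied.
\end{proof}

For $R=2^\nu$, call the $D\nu$ vectors $2^je_k$, with $0\le j<\nu$, the \emph{digits}. The \emph{span} of a set of digits is its set of subset sums. If the digits are partitioned into classes, every point of $\{0,\dots,R-1\}^D$ is uniquely a sum of one point from each span. A class of $\lambda$ digits, of which $\lambda'$ have a common direction, spans $2^\lambda$ points on $2^{\lambda-\lambda'}$ axis-parallel lines. We write $\bm 1=(1,\dots,1)$.

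\begin{lemma}\label{lem:one}
Already for $n=1$, we have $\Nf\ge c\,(L\min\{m,L\})^{1/D}$.
\end{lemma}

\begin{proof}
Let $R=2^\nu\ge2$ and $r=2^\kappa\ge1$ satisfy $r^2\le R^D$ and $2r\le m'$. We first show that $(4D+1)R^D/r$ layers give bandwidth at least $R/2$.

Form two disjoint classes of $\kappa$ digits. The first receives the highest $\min\{\kappa,\nu\}$ digits in direction $1$, and the second receives those in direction $2$. If $\kappa>\nu$, complete the classes from directions $3,\dots,D$, always taking the highest unused digit of a direction. This is possible because $2\kappa\le D\nu$. Let $A$ and $B$ be the two spans. The unused digits span a box $Q$ of $R^D/r^2$ lattice points, with a corner at the origin.

Prepare $2r$ modes of equal intensity, with exponents $a+R\bm 1/2$ for $a\in A$ and $R\bm 1-a'$ for $a'\in B$. These lie in $\{0,\dots,2R-1\}^D$, on at most $2\max\{1,r/R\}$ lines. By Lemma~\ref{lem:prepare}, the number of layers needed is at most
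\begin{equation}
4D\max\{R,r\}\le4DR^D/r,
\end{equation}
where we used $r\le R^{D/2}\le R^{D-1}$.

Now follow a path of unit steps that starts at the origin and visits each point of $Q$ once. For a step $+e_k$, multiply all $A$-modes by $z_k$. For a step $-e_k$, multiply all $B$-modes by $z_k$. This takes at most $r|Q|=R^D/r$ layers. When the path is at $q$, the exponents of the modes $a$ and $a'$ differ by
\begin{equation}
\omega(a,a',q)=a+a'+q-R\bm 1/2.
\end{equation}
These differences exhaust $\{-R/2,\dots,R/2-1\}^D$.

Let $Z$ be diagonal, equal to $+1$ on the $A$-modes and $-1$ on the $B$-modes, and take $g(\bm y)=u^\dagger Zu$. The circuit just described has output zero. At each $q\in Q$, insert the unitary $e^{\epsilon X_q}$ on the $2r$ modes, with $X_q$ anti-Hermitian. Let $\psi_q$ be the unperturbed state at that moment. All steps along the path commute with $Z$, so uniformly in $x$,
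\begin{align}
g(\bm y)&=\epsilon\sum_q\psi_q^\dagger[Z,X_q]\psi_q+O(\epsilon^2)\\
&=\frac{2\epsilon}{r}\re\sum_{q,a,a'}(X_q)_{aa'}\,z^{-\omega(a,a',q)}+O(\epsilon^2).\nonumber
\end{align}
The entries $(X_q)_{aa'}$ between the two groups are arbitrary complex numbers. Taking $\alpha=1/\epsilon$ and $\epsilon\to0$ shows that $\mathcal T_{R/2}$ lies in the closure of $\mathcal H_g$.

It remains to choose $R$ and $r$. Put $\mu=\min\{m,L\}$, and let $\eta>0$ be small in terms of $D$. If $\eta\mu L<2^D$, the lemma follows from $\Nf\ge1$. Otherwise, take the largest power of two $R$ with $R^D\le\eta\mu L$, and then the largest admissible $r$. We obtain
\begin{align}
R^D/r&\le\max\{2R^{D/2},\,4DR^D/m\}\nonumber\\
&\le\max\{2\sqrt\eta,\,4D\eta\}\,L,
\end{align}
so the circuit fits into $L$ layers.
\end{proof}

The next lemma uses further photons to translate a block of frequencies.

\begin{lemma}\label{lem:readout}
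Let $V,\Omega\subset\mathbb Z^D$ be finite and nonempty, and suppose that $L$ layers prepare $|V|^{-1/2}(z^v)_{v\in V}$. Suppose that every $\omega\in\Omega$ has the form
\begin{equation}
\omega=-a+\delta_1+\dots+\delta_t,\qquad t\le n-1,
\end{equation}
with $a\in V$, $\delta_j\in V-V$, and at most $2D$ distinct values among the $\delta_j$. If $m\ge|V|+(4D+2)|\Omega|$ and $\Omega+V$ contains $\{1-N,\dots,N-1\}^D$, then $\Nf\ge N$.
\end{lemma}

\begin{proof}
Put $s=(4D+2)|\Omega|$. Let $\ell_1,\dots,\ell_s$ be any linear combinations of the $z^v$, $v\in V$, whose coefficient vectors have Euclidean norm at most $2$. Dividing these vectors by $2\sqrt s$ gives the rows of a contraction $W$. The isometry obtained by stacking $W$ on $(I-W^\dagger W)^{1/2}$ extends to a unitary, which we absorb in $U_L$. Thus we can arrange
\begin{equation}
y_j=\frac{|\ell_j|^2}{4s|V|},\qquad j=1,\dots,s.
\end{equation}
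For $v,v',a\in V$ and any linear combination $p$ of the $z^v$,
\begin{equation}
\begin{split}
&|z^v+z^{v'}|^2+i|z^v+iz^{v'}|^2=2+2i+2z^{v-v'},\\
&|z^a+\epsilon p|^2+i|z^a-i\epsilon p|^2\\
&\qquad\qquad=1+i+2\epsilon z^{-a}p+O(\epsilon^2).
\end{split}
\end{equation}
Allot $4D+2$ modes to each $\omega$. Two modes for each distinct $\delta_j$ give a complex affine function $\Psi_{\omega,j}(\bm y)$ equal to $z^{\delta_j}$. For small $\epsilon$, two more give an affine function $\Psi_{\omega,0}(\bm y)$ equal to $\epsilon z^{-a}p_\omega+O(\epsilon^2)$, with $p_\omega$ arbitrary. The coefficients of these affine functions depend on neither $p_\omega$ nor $\epsilon$. Hence
\begin{equation}
g=\re\sum_{\omega\in\Omega}\prod_{j\ge0}\Psi_{\omega,j}
\end{equation}
is a fixed polynomial of degree at most $n$, and $g(\bm y)/\epsilon$ tends uniformly to $\re\sum_\omega z^\omega p_\omega$. Every element of $\mathcal T_N$ has this form.
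\end{proof}

\begin{lemma}\label{lem:few}
If $m\ge L$ and $s=\min\{2n,D\}$, then $\Nf\ge c\min\{(mL)^{1/D},L^{s/D}\}$.
\end{lemma}

\begin{proof}
Let $\eta>0$ be small in terms of $D$. We may assume $\eta L\ge2^D$, since otherwise $\Nf\ge1$ suffices. Let $\Lambda=2^\lambda$ be the largest power of two not exceeding $\eta L$, and $R=2^\nu$ the largest with
\begin{equation}
R^D\le\min\{\eta m\Lambda,\Lambda^s\}.
\end{equation}
The right side is at least $\Lambda^2$, and $\Lambda\ge2^D$, so $R^D\ge\Lambda$. Thus $1\le\nu\le\lambda\le D\nu\le s\lambda$.

Partition the digits into $s$ classes of size at most $\lambda$, so that class $j$ contains all digits in direction $j$. Then move digits from the other classes into class $1$ until it has exactly $\lambda$ digits. Removing digits only shrinks a span. Hence each of the spans $A_1,\dots,A_s$ has at most $\Lambda$ points on at most $\Lambda/R$ lines, and $|A_1|=\Lambda$. If $s$ is odd, add $A_{s+1}=\{0\}$. There are now $2n'$ sets, with $n'\le n$ and $2n'\le D+1$. Define
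\begin{equation}
V_j=\begin{cases}
A_1+R\bm 1/2,&j=1,\\
A_j+R\bm 1,&j>1\text{ odd},\\
R\bm 1-A_j,&j\text{ even},
\end{cases}
\end{equation}
and put
\begin{equation}
V=\bigcup_jV_j,\qquad\Omega=-V_2+\sum_{j=2}^{n'}(V_{2j-1}-V_{2j}).
\end{equation}
Then $\Omega=A_2+\dots+A_{2n'}-R\bm 1$, so $\Omega+V_1=\{-R/2,\dots,R/2-1\}^D$. Moreover, $|\Omega|=R^D/\Lambda\le\eta m$ and $|V|\le(D+1)\eta m$. For small $\eta$, Lemma~\ref{lem:prepare} prepares $V$ in $2D(D+1)\Lambda\le L$ layers, and Lemma~\ref{lem:readout} gives $\Nf\ge R/2$.
\end{proof}

\begin{lemma}\label{lem:many}
Let $C_0=(5D+3)2^D$. If an integer $q\ge1$ satisfies $Dq\le n-1$ and $C_0q^DL^{D-1}\le m$, then $\Nf\ge qL$.
\end{lemma}

\begin{proof}
Let $V=\{te_k:0\le t\le L,\ 1\le k\le D\}$, so that $|V|=DL+1\le m$. This set is prepared in $L$ layers by using all phase shifters in parallel. One unshifted mode holds the exponent $0$. The $k$-th carrier passes through the $k$-th shifter in every layer. After each layer but the last, it transfers amplitude $|V|^{-1/2}$ to an empty unshifted mode.

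Let $\Omega$ consist of the $\omega$ with $\omega_1\in\{-qL,(1-q)L,\dots,(q-1)L\}$ and $|\omega_k|<qL$ for $k\ge2$. Then $|\Omega|\le(2q)^DL^{D-1}$, and $\Omega+V$ contains all frequencies of $\mathcal T_{qL}$. Division by $L$ with remainder writes each $\omega_ke_k$ as a sum of at most $q$ elements of $V-V$, with at most two distinct values. Lemma~\ref{lem:readout} therefore applies with $a=0$.
\end{proof}

\begin{restate}
With $\beta$ as in Eq.~(\ref{eq:beta}), we have $c\beta\le\Nf\le C\beta$ and $c\beta^{-K}(\log(nmL))^{-K/D}\le\Ef\le C\beta^{-K}$.
\end{restate}

\begin{proof}
By Theorem~\ref{thm:space}, each $\mathcal H_g$ lies in a polynomial family of degree at most $7nL$ with
\begin{equation}
P=\min\{2md+1,\,(2nL+1)^D,\,3d^{2n}\}\le C\beta^D
\end{equation}
parameters. Here the second entry is used when $2n\ge D$, and the third when $2n<D$. Lemma~\ref{lem:count} gives the upper bound on $\Nf$ and the lower bound on $\Ef$.

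By Eq.~(\ref{eq:jackson}), it remains to prove $\Nf\ge c\beta$. For $m\le L$, this follows from Lemma~\ref{lem:one}. For $m>L$, put
\begin{equation}
q_*=\min\Bigl\{\frac{n-1}{D},\ \Bigl(\frac{m}{C_0L^{D-1}}\Bigr)^{1/D}\Bigr\}.
\end{equation}
If $q_*\ge1$, Lemma~\ref{lem:many} with $q=\lfloor q_*\rfloor$ gives $\Nf\ge c\min\{nL,(mL)^{1/D}\}\ge c\beta$. If $q_*<1$, then either $n\le D$, or else $n>D$ and $mL<C_0L^D$. In both cases $\beta\le C\min\{(mL)^{1/D},L^{s/D}\}$ with $s=\min\{2n,D\}$, and Lemma~\ref{lem:few} applies.
\end{proof}

\section{Proof of Theorem 3}
\label{apx:3}

We first show that $D$ real features must confuse inputs near every point. Distances on $\T^D$ refer to the flat Euclidean metric.

\begin{lemma}\label{lem:borsuk}
Let $Y:\T^D\to\R^D$ be continuous, $x_0\in\T^D$ and $0<\rho\le1$. There are $x,x'$ with $\dist(x,x_0)\le\rho$, $\dist(x,x')\ge\rho$ and $Y(x)=Y(x')$.
\end{lemma}

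\begin{proof}
Suppose not. Then $Y(x_0+v)-Y(x_0-tv)\ne0$ for $|v|=\rho$ and $0\le t\le1$. Normalizing gives a homotopy of maps from the sphere $|v|=\rho$ to $S^{D-1}$. At $t=1$ the map is odd, so it has odd degree by Borsuk's theorem \cite[Proposition 2B.6]{Hatcher2002}.

On the other hand, $Y-Y(x_0)$ has no zero on $\{x:\dist(x,x_0)\ge\rho\}$. This set is a compact oriented manifold bounded by the sphere. The map at $t=0$ extends over it and therefore has degree zero, a contradiction.
\end{proof}

Next we count the possible locations of such coincidences. The proof uses the critical point method of real algebraic geometry \cite{BPR2006}.

\begin{lemma}\label{lem:patterns}
Let $\Phi(\theta,\xi)\ge0$ be a polynomial on $\R^P\times\R^{4D}$ of degree at most $b$, where $b\ge2$ is even. Let $B_1,\dots,B_s\subset\R^{4D}$ be closed balls. As $\theta$ varies, the set
\begin{equation}
I(\theta)=\{j:\Phi(\theta,\cdot)\text{ has a zero in }B_j\}
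\end{equation}
takes at most $(sb)^{CP}$ values.
\end{lemma}

\begin{proof}
Choose a finite set $\Theta$ containing one representative of each value. Let $Q_j(\xi)$ be the squared distance to the center of $B_j$ minus the squared radius. For $\Lambda,\zeta>0$, put
\begin{equation}
\begin{gathered}
G_j=Q_j+\Lambda\Phi+\zeta\sum_k\xi_k^{b+2},\\
\mu_j(\theta)=\min_\xi G_j(\theta,\xi).
\end{gathered}
\end{equation}
Since $G_j\ge Q_j$, the minimum exists and is continuous in $\theta$.

If $\theta\in\Theta$ and $j\notin I(\theta)$, then $\Phi(\theta,\cdot)$ has a positive minimum on $B_j$, while $Q_j>0$ outside $B_j$. For large $\Lambda$ there is thus $t_0>0$, independent of $\zeta$, such that $\mu_j(\theta)\ge t_0$ for all these pairs. If instead $j\in I(\theta)$, evaluating $G_j$ at a zero of $\Phi$ in $B_j$ gives $\mu_j(\theta)\le t_0/2$ for small $\zeta$. Fix such $\Lambda$ and $\zeta$. For every $t\in(t_0/2,t_0)$, the signs of the numbers $\mu_j(\theta)-t$ then determine $I(\theta)$ on $\Theta$.

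At a minimizer of $G_j(\theta,\cdot)$ we have
\begin{equation}\label{eq:reduce}
\xi_k^{b+1}=-\frac{\partial_{\xi_k}(Q_j+\Lambda\Phi)}{\zeta(b+2)}.
\end{equation}
Let $v(\xi)$ be the vector of the $(b+1)^{4D}$ monomials with all exponents at most $b$. It never vanishes, since one entry is $1$. The entries of $G_jv$ have degree at most $Cb$ in $\xi$. Each substitution of Eq.~(\ref{eq:reduce}) in a monomial lowers its degree in $\xi$, and raises its degree in $\theta$ by at most $b$. Repeated substitution therefore yields a matrix $W_j(\theta)$, with polynomial entries of degree at most $Cb^2$, such that $G_jv=W_j(\theta)v$ at every minimizer. Consequently
\begin{equation}
\chi_j(\theta,t)=\det(tI-W_j(\theta))
\end{equation}
vanishes at $t=\mu_j(\theta)$. It is monic in $t$ and has degree at most $b^C$ in $\theta$.

Choose $t\in(t_0/2,t_0)$ so that $\prod_j\chi_j(\cdot,t)$ has no zero in $\Theta$. On each connected component of the complement of its zero set, every $\mu_j-t$ has constant sign. The points of $\Theta$ thus lie in different components, and Proposition~\ref{prop:warren} gives $|\Theta|\le6(2sb^C)^P$.
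\end{proof}

Now let $m=D+1$. Let $\theta\in\R^P$, with $P=2(D+1)d\le CL$, list the vectors in Eq.~(\ref{eq:normal}), and put $Y_\theta=(y_1,\dots,y_D)$. Let $\mathcal G$ be the class of bounded functions that are constant on the fibers of some $Y_\theta$. It is closed under scalar multiplication. For a circuit, $Y_\theta$ determines $y_{D+1}$. Hence $\mathcal G$ contains every bounded function of the intensities, and in particular it contains $\mathcal H$ for every $n$.

\begin{lemma}\label{lem:main}
There are $M_0$ and $\epsilon_0\in(0,1)$, depending only on $D$, with the following property. Let $M\ge M_0$ and $0<\epsilon\le\epsilon_0$. If every $f_\sigma$ in Eq.~(\ref{eq:test}) with $\Vert\sigma\Vert_\infty\le1$ has distance less than $\epsilon$ from $\mathcal G$, then
\begin{equation}\label{eq:main}
M^D\log(1/\epsilon)\le CL\log(LM/\epsilon).
\end{equation}
\end{lemma}

\begin{proof}
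Put $\gamma=\frac12(4/\pi^2)^D$, $M_0=2\pi\sqrt{D/\gamma}$, $\epsilon_0=(\gamma/6)^2$ and $\rho=M_0/M$. Let $\sigma$ be uniformly distributed on $[-1,1]^{\Gamma_M}$. The proof has three steps.

\emph{Step 1: there are few types of circuits.} Identify a pair $(x,x')$ with $\xi=(z,z')\in\mathbb C^{2D}=\R^{4D}$, and extend $Y_\theta$ to all $z$ by Eq.~(\ref{eq:normal}). Define
\begin{equation}
\begin{split}
\Phi={}&|Y_\theta(z)-Y_\theta(z')|^2\\
&+\sum_k\bigl[(|z_k|^2-1)^2+(|z_k'|^2-1)^2\bigr].
\end{split}
\end{equation}
This polynomial has degree at most $16L$. Its zeros are the \emph{coincidences} of $\theta$, that is, the pairs in $\T^D\times\T^D$ with $Y_\theta(x)=Y_\theta(x')$. Cover $\T^D\times\T^D$ by at most $(CM/\epsilon)^{2D}$ balls of radius $c\epsilon/M$. By Bernstein's inequality, we can choose $c$ so that $f_\sigma(x)-f_\sigma(x')$ varies by at most $\epsilon$ within each ball. Call $I(\theta)$ the type of $\theta$. By Lemma~\ref{lem:patterns}, there are at most $(LM/\epsilon)^{CL}$ types. Fix a representative $\theta_*$ of each.

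Suppose that $f_\sigma$ is within $\epsilon$ of a function that is constant on the fibers of $Y_\theta$. Then $|f_\sigma(x)-f_\sigma(x')|\le2\epsilon$ at every coincidence of $\theta$. If $\theta_*$ represents the type of $\theta$, each coincidence of $\theta_*$ shares a ball with a coincidence of $\theta$. Therefore
\begin{equation}\label{eq:event}
|f_\sigma(x)-f_\sigma(x')|\le3\epsilon
\end{equation}
at every coincidence of $\theta_*$. We now bound the probability of this event for a fixed $\theta_*$.

\emph{Step 2: each type imposes many constraints.} Choose $q\ge cM^D$ centers at mutual distance at least $4\rho$. Lemma~\ref{lem:borsuk} provides a coincidence $(x^{(j)},\tilde x^{(j)})$ of $\theta_*$ for each center. Let $p_j\in\Gamma_M$ be nearest to $x^{(j)}$. Then $\dist(p_j,x^{(j)})\le\pi\sqrt D/M\le\rho/2$, so the $p_j$ are distinct and $\dist(p_j,\tilde x^{(j)})\ge\rho/2$.

A one-dimensional factor of $\phi$ is at least $4/\pi^2$ for $|t|\le\pi/M$, and at most $\min\{1,\pi^2/(Mt)^2\}$ for $|t|\le\pi$. It follows that
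\begin{equation}
\phi(x^{(j)}-p_j)\ge2\gamma,\qquad\phi(\tilde x^{(j)}-p_j)\le\gamma.
\end{equation}
The matrix $A_{jl}=\phi(x^{(j)}-p_l)-\phi(\tilde x^{(j)}-p_l)$ thus satisfies $A_{jj}\ge\gamma$ and $\sum_l|A_{jl}|\le2$.

Select each index independently with probability $\gamma/8$. Given that $j$ is selected, the sum of $|A_{jl}|$ over the other selected indices has mean at most $\gamma/4$. It is therefore at most $\gamma/2$ with probability at least $1/2$. Discard the selected indices for which this fails. Some outcome leaves a set $J$ with $|J|\ge\gamma q/16$. By diagonal dominance, the corresponding principal submatrix obeys
\begin{equation}
\Vert A_Jv\Vert_\infty\ge\tfrac\gamma2\Vert v\Vert_\infty\quad\text{for all }v.
\end{equation}

\emph{Step 3: a union bound.} Condition on all coordinates of $\sigma$ except $\sigma_{p_j}$, $j\in J$. Two choices of these coordinates that both satisfy Eq.~(\ref{eq:event}) differ by at most $12\epsilon/\gamma$ in each entry. The event therefore has probability at most $(6\epsilon/\gamma)^{|J|}\le\epsilon^{|J|/2}$. By hypothesis, every $\sigma$ belongs to the event of some representative. Hence
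\begin{equation}
1\le(LM/\epsilon)^{CL}\,\epsilon^{cM^D},
\end{equation}
which gives Eq.~(\ref{eq:main}).
\end{proof}

One more mode removes all coincidences between distinct inputs.

\begin{lemma}\label{lem:embed}
There is a circuit with one layer and $D+2$ modes for which $\bm y:\T^D\to\R^{D+2}$ is a smooth embedding.
\end{lemma}

\begin{proof}
Set $z_{D+1}=z_{D+2}=1$ and $\eta=1/5$. Define a Hermitian matrix $H$ by
\begin{equation}
H_{jk}=\eta^{|j-k|},\quad H_{D+1,k}=\eta^k,\quad H_{D+2,k}=i\eta^k
\end{equation}
for $j,k\le D$, with zero block on the last two modes. Let $U_0$ split the light evenly, and let $U_1=e^{-i\epsilon H}$. Then
\begin{equation}\label{eq:first}
y_j=\frac{1+2\epsilon F_j+O(\epsilon^2)}{D+2},\qquad F_j=\im\bigl(\bar z_j(Hz)_j\bigr),
\end{equation}
with the remainder estimated in $C^1(\T^D)$.

We recover $z$ from $F$. For $j\le D$, put $S_j=\sum_{k=j}^D\eta^{k-j}z_k$ and
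\begin{equation}
T_j=(Hz)_j=S_j+\sum_{k<j}\eta^{j-k}z_k+(1-i)\eta^j.
\end{equation}
First, $S_1=(F_{D+2}+iF_{D+1})/\eta$. Suppose that $S_j$ and $z_1,\dots,z_{j-1}$ are known. Then so is $T_j$. Since
\begin{equation}
|T_j-z_j|\le\frac{2\eta}{1-\eta}+\sqrt2\,\eta<1,
\end{equation}
the number $\bar z_jT_j$ has positive real part. Its modulus is $|T_j|$ and its imaginary part is $F_j$. Hence
\begin{equation}
z_j=\frac{T_j}{\sqrt{|T_j|^2-F_j^2}+iF_j},\qquad S_{j+1}=\frac{S_j-z_j}{\eta}.
\end{equation}
These formulas are smooth near $F(\T^D)$. Thus $F$ has a smooth left inverse and is an embedding. Embeddings of a compact manifold form an open set in the $C^1$ topology \cite[Chapter 2]{Hirsch1976}. By Eq.~(\ref{eq:first}), $\bm y$ is an embedding for small $\epsilon>0$.
\end{proof}

\begin{restate}
(a) If $m=D+1$, then $cL^{1/D}\le N(\mathcal H)\le CL^{1/D}$ and $c(L\log2L)^{-K/D}\le E(\mathcal H)\le CL^{-K/D}$, also when $g$ may be any bounded function. (b) If $m\ge D+2$, then $\frac12(nL+1)^{-K}\le E(\mathcal H)\le Cn^{-K}$.
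\end{restate}

\begin{proof}
(a) Lemma~\ref{lem:one} and Eq.~(\ref{eq:jackson}) give the lower bound on $N$ and the upper bound on $E$. It suffices to prove the other two bounds for $\mathcal G$.

If $M\ge M_0$ and $\mathcal T_M$ lies in the closure of $\mathcal G$, then Eq.~(\ref{eq:main}) holds for all small $\epsilon$. Letting $\epsilon\to0$ gives $M^D\le CL$.

Next take $\epsilon=\epsilon_0$ and $M=\lceil C_1(L\log2L)^{1/D}\rceil$, with $C_1$ large in terms of $D$. Then Eq.~(\ref{eq:main}) fails, so some $f_\sigma$ with $\Vert\sigma\Vert_\infty\le1$ has distance at least $\epsilon_0$ from $\mathcal G$. Since $M^{-K}f_\sigma\in\mathcal W_K$, we obtain $E(\mathcal G)\ge\epsilon_0M^{-K}$.

(b) Use the circuit of Lemma~\ref{lem:embed}, leaving the other modes empty and the first $L-1$ layers idle. The embedding $\bm y$ depends only on $D$. For $f\in\mathcal W_K$, compose $f\circ\bm y^{-1}$ with the projection of a fixed tubular neighborhood onto $\bm y(\T^D)$, and multiply by a fixed smooth cutoff. This gives a compactly supported function $G$ with $\Vert G\Vert_{C^K}\le C$ and $f=G\circ\bm y$. By Jackson's theorem for algebraic polynomials \cite{BBL2002}, some $g$ of total degree at most $n$ satisfies $|G-g|\le Cn^{-K}\Vert G\Vert_{C^K}$ on $[0,1]^{D+2}$. Hence $\Vert f-g(\bm y)\Vert_\infty\le Cn^{-K}$.

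Finally, put $N=nL+1$ and $f=N^{-K}\cos(Nx_1)\in\mathcal W_K$. Its Fourier coefficient at $Ne_1$ is $N^{-K}/2$. That of any $h\in\mathcal H$ is zero by Theorem~\ref{thm:space}, so $\Vert f-h\Vert_\infty\ge N^{-K}/2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{PS2020} A. P\'erez-Salinas, A. Cervera-Lierta, E. Gil-Fuster, and J. I. Latorre, Data re-uploading for a universal quantum classifier, Quantum \textbf{4}, 226 (2020).
\bibitem{Schuld2021} M. Schuld, R. Sweke, and J. J. Meyer, Effect of data encoding on the expressive power of variational quantum-machine-learning models, Phys. Rev. A \textbf{103}, 032430 (2021).
\bibitem{Gan2022} B. Y. Gan, D. Leykam, and D. G. Angelakis, Fock state-enhanced expressivity of quantum machine learning models, EPJ Quantum Technol. \textbf{9}, 16 (2022).
\bibitem{Xiao2026} Z. Xiao, W. Shi, Y. Wang, L. Lao, and J. Wu, Expressive power and limitations of multi-photon quantum neural networks, arXiv:2608.01365.
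\bibitem{Senge2026} S. Senge, LAIF: Autoresearch for the rest of us, arXiv:2612.01141, Sec.~10.30.53.
\bibitem{Yu2024} Z. Yu, Q. Chen, Y. Jiao, Y. Li, X. Lu, X. Wang, and J. Z. Yang, Non-asymptotic approximation error bounds of parameterized quantum circuits, arXiv:2310.07528.
\bibitem{Neufeld2025} A. Neufeld, P. Schmocker, and V. K. Tran, Approximation rates of quantum neural networks for periodic functions via Jackson's inequality, arXiv:2511.16149.
\bibitem{Tang2026} J. Tang, J. Zhang, and X. Sun, SAQNN: Spectral adaptive quantum neural network as a universal approximator, arXiv:2602.09718.
\bibitem{PS2024} A. P\'erez-Salinas, M. Yaghubi Rad, A. Barthe, and V. Dunjko, Universal approximation of continuous functions with minimal quantum circuits, arXiv:2411.19152.
\bibitem{Shaya2026} O. Shaya and L. Pira, Quantum resources constrain function approximation, arXiv:2611.30789.
\bibitem{Yu2022} Z. Yu, H. Yao, M. Li, and X. Wang, Power and limitations of single-qubit native quantum neural networks, Adv. Neural Inf. Process. Syst. \textbf{35} (2022).
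\bibitem{Casas2023} B. Casas and A. Cervera-Lierta, Multidimensional Fourier series with quantum circuits, Phys. Rev. A \textbf{107}, 062612 (2023).
\bibitem{Lorentz1966} G. G. Lorentz, \emph{Approximation of Functions} (Holt, Rinehart and Winston, 1966).
\bibitem{PELM2025} Probing a theoretical framework for a photonic extreme learning machine, arXiv:2510.02918.
\bibitem{HMW2013} T. Heinosaari, L. Mazzarella, and M. M. Wolf, Quantum tomography under prior information, Commun. Math. Phys. \textbf{318}, 355 (2013).
\bibitem{Wagstaff2022} E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, and I. Posner, Universal approximation of functions on sets, arXiv:2107.01959.
\bibitem{Syed2026} A. Syed, A. Nambiar, and J. W. Siegel, Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling, arXiv:2605.08377.
\bibitem{Warren1968} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. \textbf{133}, 167 (1968).
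\bibitem{Maiorov1999} V. E. Maiorov, On best approximation by ridge functions, J. Approx. Theory \textbf{99}, 68 (1999).
\bibitem{Hatcher2002} A. Hatcher, \emph{Algebraic Topology} (Cambridge University Press, 2002).
\bibitem{BPR2006} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. (Springer, 2006).
\bibitem{Hirsch1976} M. W. Hirsch, \emph{Differential Topology} (Springer, 1976).
\bibitem{BBL2002} T. Bagby, L. Bos, and N. Levenberg, Multivariate simultaneous approximation, Constr. Approx. \textbf{18}, 569 (2002).
\end{thebibliography}

\end{document}
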